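# Cardinal Directions between Extended Objects: A Short Proof of the Cubic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cardinal Direction Calculus (CDC) describes where one bounded plane region with connected interior lies relative to the bounding rectangle of another. Zhang, Liu, Li and Ying proved that the consistency of a complete network of basic CDC constraints on $n$ variables can be decided in $O(n^3)$ time, and that the maximal canonical solution of a consistent network can be found within the same bound. This paper gives a short, self-contained proof of their theorem. The bounding rectangles are obtained by counting, a single formula carries any solution to the pixel grid, and a graph search constructs and checks each region at the same time. We also give short proofs of their companion results: consistency of disjunctive networks is NP-complete, and the cubic bound for complete basic networks holds for possibly disconnected regions and for simple regions.

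## 1 Introduction

Spatial information often comes without coordinates. We may know that a forest lies partly north and partly east of a lake, and know the outline of neither. Qualitative spatial reasoning asks what follows from such statements. Some calculi of direction treat objects as points [8] or as boxes [2]. The Cardinal Direction Calculus (CDC) of Goyal and Egenhofer [5] keeps the shape of the object being located, and records which of nine tiles around a reference object it enters.

The basic computational question concerns a *complete basic network*

$$\mathcal N=\{v_i\,\delta_{ij}\,v_j\}_{i,j=1}^n,\tag{1}$$

which prescribes the exact set $\delta_{ij}$ of tiles for every ordered pair of variables. Can $\mathcal N$ be realized by bounded plane regions with connected interiors? Zhang, Liu, Li and Ying [13, 14, 10] showed that this can be decided in $O(n^3)$ time. When the answer is positive, their algorithm also returns a distinguished realization, the maximal canonical solution.

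This paper proves the same theorem (Theorem 3) by a shorter argument, based on three observations.

1. Once ties between right and left endpoints are broken in favour of the right ones, the order of all endpoints can be read directly from the constraints.
2. If cells of zero width or height are permitted, any solution passes to the pixel grid in one step.
3. Two adjacent pixels lie in different tiles of a rectangle only when one of its four side lines separates them. A graph search can therefore keep track of all constraints at constant amortized cost per pixel.

The table shows what these observations replace. Numbered items and comparisons refer to the version [14].

| Task | In [14] | Here |
|---|---|---|
| Find the bounding rectangles | Direction vectors, translation into the Interval Algebra [1], meet-free refinement, path-consistency (Lemmas 3–9, Theorems 1–2, two appendices) | Counting predecessors (Lemma 1) |
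| Pass to pixels | Regularization, repeated removal of half-cells, digitization (Lemmas 10–13) | One formula (Lemma 2) |
| Reach cubic time | Difference and cumulative matrices, component search, a planar uniqueness lemma, a boundary-pixel test (Sections 5.1–5.2) | Graph search alone (Lemma 4) |

The planar uniqueness lemma is no longer needed to decide consistency. We use it, with proof, only to identify the output as the maximal canonical solution.

We retain from [14] the notion of canonical solution, the idea of collecting the cells that a region enters, and the plan of fixing the rectangles and then taking components of allowed pixels. Order constraints on endpoints were used earlier by Skiadopoulos and Koubarakis [12], in an $O(n^5)$ algorithm for possibly disconnected regions. Navarrete *et al.* [11] proposed an adaptation to connected regions, which is refuted in [14, Remark 2]. Later work combines CDC with topological constraints [3] and encodes it in answer set programming over a finite grid [6]. Liu and Li [9] showed that consistency becomes NP-complete if pairs may be left unconstrained, so the completeness of (1) matters. We know of no earlier proof of the cubic bound for connected regions other than that of Zhang *et al.*

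Section 2 fixes the definitions. Section 3 characterizes the consistent networks and their maximal canonical solutions. Section 4 gives the algorithm and treats disjunctive constraints. Section 5 covers two variants of the calculus, and Section 6 concludes.

## 2 Cardinal Direction Calculus: Basic Notions

### 2.1 Direction Relations

A *region* is a nonempty bounded set $a\subseteq\mathbb R^2$ that equals the closure of its interior $a^\circ$. It is *connected* if $a^\circ$ is connected. Its *minimum bounding rectangle* (mbr) is written

$$\mathcal M(a)=[x^-(a),x^+(a)]\times[y^-(a),y^+(a)].$$

Since $a^\circ$ is open and dense in $a$, for every real $z$ we have

$$a^\circ\text{ meets }\{x\le z\}\iff x^-(a)<z,\qquad a^\circ\text{ meets }\{x\ge z\}\iff x^+(a)>z,\tag{2}$$

and likewise for $y$.

The four side lines of a nondegenerate rectangle cut the plane into nine closed *tiles*, named $NW,N,NE,W,O,E,SW,S,SE$, where $O$ is the rectangle itself. Put $\mathrm{West}=\{NW,W,SW\}$, and define $\mathrm{East}$, $\mathrm{South}$ and $\mathrm{North}$ similarly. An open set that meets a tile also meets its interior, and so contains a point that lies in this tile only.

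**Definition 1** (direction relation). For regions $a,b$, let $\mathsf{dir}(a,b)$ be the set of names of the tiles of $\mathcal M(b)$ that meet $a^\circ$. The values of $\mathsf{dir}$ on connected regions are the *basic CDC relations*.

Written as a $3\times3$ Boolean array, this set is the direction relation matrix. Regions $a_1,\dots,a_n$ *satisfy* the network (1) if $\mathsf{dir}(a_i,a_j)=\delta_{ij}$ for all $i,j$. They form a *solution* if they are also connected. A network is *consistent* if it has a solution.

### 2.2 Digital Regions

A *pixel* is a square $p_{kl}=[k,k+1]\times[l,l+1]$ with $k,l\in\mathbb Z$. It lies in *column* $k$ and *row* $l$. A *digital region* is a finite nonempty union of pixels, which we identify with its set of pixels.

Two pixels are *adjacent* if they share a side. A digital region is *4-connected* if its adjacency graph is connected. It is then a connected region, because its open pixels and their open common sides form a connected dense subset of its interior.

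If $b$ is digital, each pixel is contained in exactly one tile of $\mathcal M(b)$. Hence, for digital $a$ and $b$,

$$\mathsf{dir}(a,b)=\{\phi:\text{tile }\phi\text{ of }\mathcal M(b)\text{ contains a pixel of }a\}.\tag{3}$$

**Definition 2** (canonical solution [14]). A family $\{a_i\}_{i=1}^n$ of digital regions is *canonical* if the following hold for $x$, and likewise for $y$:

- the numbers $x^\pm(a_i)$ form an initial segment of $\{0,1,2,\dots\}$;
- $x^+(a_i)\ne x^-(a_j)$ for all $i,j$.

A canonical solution $\{c_i\}$ is *maximal* if every canonical solution $\{a_i\}$ has $a_i\subseteq c_i$ for all $i$.

The definition in [14] also asks that each region be a union of the cells cut out by the side lines of the mbrs. This is automatic, since those cells are pixels.

## 3 Canonical Solution

Fix a complete basic network $\mathcal N$. We first compute a rectangle for each variable, and then show that the variables can be solved independently inside these rectangles.

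### 3.1 Bounding Rectangles

Take symbols $\ell_i,r_i$ for the left and right endpoints of $v_i$. Define a relation $\prec$ on these $2n$ symbols by

$$\begin{aligned}
\ell_i\prec \ell_j&\iff\delta_{ij}\cap\mathrm{West}\ne\varnothing, &\qquad r_j\prec r_i&\iff\delta_{ij}\cap\mathrm{East}\ne\varnothing,\\
r_j\prec \ell_i&\iff\delta_{ij}\subseteq\mathrm{East}, & \ell_i\prec r_j&\iff\delta_{ij}\not\subseteq\mathrm{East}.
\end{aligned}\tag{4}$$

For each symbol $e$, count the symbols $e'$ with $e'\prec e$. Number the distinct counts $0,1,\dots,n_x$ in increasing order, and let the *rank* $\rho(e)$ be the number given to the count of $e$. Put $I_i=[\rho(\ell_i),\rho(r_i)]$.

With South and North in place of West and East, the same construction gives a number $n_y$ and intervals $J_i$. Note that $n_x,n_y<2n$. Set

$$m_i=I_i\times J_i .$$

We call $\mathcal N$ *proper* if every $m_i$ has nonempty interior.

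**Lemma 1.** *Suppose regions $a_1,\dots,a_n$, connected or not, satisfy $\mathcal N$. Then $\mathcal N$ is proper and the family $\{m_i\}$ is canonical. There are reals $\alpha_0\le\dots\le\alpha_{n_x}$ such that, whenever $I_i=[s,t]$,*

$$x^-(a_i)=\alpha_s<\alpha_{s+1},\qquad \alpha_{t-1}<\alpha_t=x^+(a_i),\tag{5}$$

*and there are reals $\beta_0\le\dots\le\beta_{n_y}$ with the same property for $y$. If $\{a_i\}$ is canonical, then $\alpha_k=k$ and $\beta_l=l$.*

*Proof.* Give $r_i$ the key $(x^+(a_i),0)$ and $\ell_i$ the key $(x^-(a_i),1)$. By (2), the four conditions in (4) say, respectively,

$$\begin{aligned}x^-(a_i)&<x^-(a_j),&\qquad x^+(a_j)&<x^+(a_i),\\ x^+(a_j)&\le x^-(a_i),& x^-(a_i)&<x^+(a_j).\end{aligned}$$

So $\prec$ is the lexicographic comparison of keys, and $\rho(e)$ is the position of the key of $e$ in the increasing list of distinct keys. In particular $\rho(\ell_i)<\rho(r_i)$, and $\rho(\ell_i)\neq\rho(r_j)$ for all $i,j$. The ranks fill $\{0,\dots,n_x\}$ by construction.

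Let $\alpha_k$ be the first coordinate of the key in position $k$. A key after $(z,1)$ has first coordinate greater than $z$, and a key before $(z,0)$ has first coordinate less than $z$. This gives (5). If $\{a_i\}$ is canonical, distinct keys have distinct first coordinates, and these are $0,1,\dots,n_x$. The argument for $y$ is the same. □

**Example 1.** Let $\mathcal N$ be the network satisfied by $a_1=[0,1]^2$, $a_2=[1,2]\times[0,1]$ and $a_3=a_1\cup a_2$. The symbols $\ell_1,\ell_3,r_1,\ell_2,r_2,r_3$ have ranks $0,0,1,2,3,3$. Thus $I_1=[0,1]$, $I_2=[2,3]$, $I_3=[0,3]$, and $(\alpha_0,\dots,\alpha_3)=(0,1,1,2)$.

### 3.2 Digital Solution

Suppose $\mathcal N$ is proper. Let $\tau_j(p)$ be the name of the tile of $m_j$ that contains the pixel $p$. For a digital region $c$, put $\tau_j(c)=\{\tau_j(p):p\in c\}$.

**Definition 3** (fitting region). A digital region $c$ *fits* $v_i$ if $\mathcal M(c)=m_i$ and $\tau_j(c)=\delta_{ij}$ for all $j$.

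By (3), if $c_i$ fits $v_i$ for every $i$, then $c_1,\dots,c_n$ satisfy $\mathcal N$.

Conversely, let regions $a_1,\dots,a_n$ satisfy $\mathcal N$, and take the numbers given by Lemma 1. For $0\le k<n_x$ and $0\le l<n_y$, the *cell* of $p_{kl}$ is the closed set

$$C(p_{kl})=[\alpha_k,\alpha_{k+1}]\times[\beta_l,\beta_{l+1}].$$

A cell may be a segment or a point. The cells cover every $a_i$. Define

$$a_i^*=\{p:\ C(p)\cap a_i^\circ\ne\varnothing\}.\tag{6}$$

**Lemma 2.** *The digital region $a_i^*$ fits $v_i$. It is 4-connected if $a_i$ is connected, and it equals $a_i$ if the family $\{a_i\}$ is canonical.*

*Proof.* *Bounding rectangle.* Let $I_i=[s,t]$. Cells of columns $k<s$ lie in $\{x\le x^-(a_i)\}$, so they miss $a_i^\circ$ by (2). By (5), $a_i^\circ$ has a point with $\alpha_s<x<\alpha_{s+1}$, and any cell containing this point belongs to column $s$. Hence $x^-(a_i^*)=s$. The other three sides are symmetric.

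*Tiles.* The sequences $\alpha,\beta$ are nondecreasing and send the side coordinates of $m_j$ to those of $\mathcal M(a_j)$. Therefore

$$C(p)\text{ is contained in tile }\tau_j(p)\text{ of }\mathcal M(a_j).\tag{7}$$

This gives $\tau_j(a_i^*)\subseteq\delta_{ij}$. For $\phi\in\delta_{ij}$, choose a point of $a_i^\circ$ that lies in tile $\phi$ of $\mathcal M(a_j)$ and in no other. It belongs to some cell $C(p)$. Then $p\in a_i^*$, and $\tau_j(p)=\phi$ by (7).

*Connectedness.* For any real $x$, the indices $k$ with $\alpha_k\le x\le\alpha_{k+1}$ are consecutive, and likewise for $y$. So the pixels whose cells contain a given point of $a_i^\circ$ form a rectangular block. This block lies in $a_i^*$, and hence in one component of its adjacency graph. As $K$ ranges over these components, the sets

$$a_i^\circ\cap\bigcup_{p\in K}C(p)$$

therefore partition $a_i^\circ$ into finitely many nonempty, relatively closed parts. If $a_i^\circ$ is connected, there is only one part.

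Finally, if $\{a_i\}$ is canonical, then $C(p)=p$ by Lemma 1, and so $a_i^*=a_i$. □

The connectedness argument is a discrete form of the familiar one for quotient maps with connected fibres.

**Example 1 (continued).** The cell of $p_{10}$ is the segment $\{1\}\times[0,1]$. It meets $a_3^\circ$ but neither $a_1^\circ$ nor $a_2^\circ$. Thus (6) separates $a_1^*=\{p_{00}\}$ from $a_2^*=\{p_{20}\}$, and stretches $a_3^*=\{p_{00},p_{10},p_{20}\}$ across the gap.

**Definition 4** (allowed pixel, component). A pixel $p\subseteq m_i$ is *allowed* for $v_i$ if $\tau_j(p)\in\delta_{ij}$ for all $j$. Let $b_i$ be the set of these pixels. A *component* of $b_i$ is a component of its adjacency graph.

A region that fits $v_i$ consists of allowed pixels. Adding further allowed pixels changes neither its mbr nor its sets of tile names, so the enlarged region still fits.

**Theorem 1.** *A complete basic network is consistent if and only if it is proper and, for each $i$, some component $c_i$ of $b_i$ fits $v_i$. Any such components form a canonical solution.*

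*Proof.* Fitting components are connected and satisfy $\mathcal N$. Their mbrs are the $m_i$, so they form a canonical solution by Lemma 1. Conversely, let $\{a_i\}$ be a solution. By Lemmas 1 and 2, $\mathcal N$ is proper and $a_i^*$ is a 4-connected region that fits $v_i$. It lies in one component of $b_i$, and this component also fits $v_i$. □

### 3.3 Maximal Canonical Solution

Theorem 1 suffices for deciding consistency. Maximality needs one more fact, which is Lemma 16 of [14]. We prove it by the classical crossing-parity argument.

**Lemma 3.** *Two 4-connected digital regions with the same mbr have a pixel in common.*

*Proof.* Suppose $c$ and $c'$ have mbr $m$ and no common pixel. Take a walk in $c$ from the leftmost column of $m$ to the rightmost. Extend it by one horizontal step at each end, so that it starts and ends outside $m$. The walk avoids $c'$.

For $p_{kl}\in c'$, let $w(k,l)$ count the steps of the walk between columns $k$ and $k+1$ in rows below $l$. There is no such step in row $l$ itself. Hence $w$ agrees on vertically adjacent pixels of $c'$. It is zero in the bottom row of $m$. In the top row it counts all steps between the two columns, so it is odd.

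If $p_{k-1,l},p_{kl}\in c'$, then $w(k-1,l)+w(k,l)$ counts the steps that enter or leave $\{p_{kl'}:l'<l\}$. This number is even, because both ends of the walk lie outside that set. Thus $w$ has constant parity on $c'$. But $c'$ meets both the bottom and the top row, a contradiction. □

**Theorem 2.** *For a consistent complete basic network, the components $c_i$ of Theorem 1 are unique and form the maximal canonical solution.*

*Proof.* All components that fit $v_i$ have mbr $m_i$, so Lemma 3 gives uniqueness. If $\{a_i\}$ is a canonical solution, then $a_i=a_i^*$ by Lemma 2. As in the proof of Theorem 1, this region lies in a fitting component, which must be $c_i$. □

## 4 A Consistency Checking Algorithm

### 4.1 A Cubic Algorithm

The algorithm tests the condition of Theorem 1. As usual, operations on integers of $O(\log n)$ bits have unit cost, so any single name $\tau_j(p)$ is found in constant time. As in sweep-line algorithms, we look at a rectangle only when crossing one of its side lines.

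**Step 1. Bounding Rectangles**

Compute the $m_i$ from (4), and reject if $\mathcal N$ is not proper. For each horizontal or vertical grid line meeting $[0,n_x]\times[0,n_y]$, list the indices $j$ for which it is a side line of $m_j$. Each index occurs in four lists. This step takes $O(n^2)$ time.

For adjacent pixels $p,q$, let $L(p,q)$ be the list of the line between them. Then

$$\tau_j(q)=\tau_j(p)\quad\text{for all } j\notin L(p,q).\tag{8}$$

**Step 2. Fitting Components**

For each $i$, start with all pixels unmarked and go through the leftmost column of $m_i$. Whenever a pixel $p_0$ there is unmarked and allowed for $v_i$, mark it, set $S_j=\{\tau_j(p_0)\}$ for every $j$, and run a breadth-first search from $p_0$ with the following rule.

> When processing $p$, consider each unmarked pixel $q\subseteq m_i$ adjacent to $p$. If $\tau_j(q)\in\delta_{ij}$ for all $j\in L(p,q)$, then mark $q$, put it in the queue, and add $\tau_j(q)$ to $S_j$ for each $j\in L(p,q)$.

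A search *succeeds* if the pixels it marks have mbr $m_i$ and it ends with $S_j=\delta_{ij}$ for all $j$. In that case, call this set of pixels $c_i$. Reject if, for some $i$, no search succeeds. Otherwise output $c_1,\dots,c_n$.

**Lemma 4.** *For each $i$, Step 2 takes $O(n^2)$ time, and its successful searches mark exactly the components of $b_i$ that fit $v_i$.*

*Proof.* If $p$ is allowed, then by (8) the rule accepts $q$ exactly when $q$ is allowed. So a search marks precisely the component of $p_0$. Again by (8), each $S_j$ is at all times the set of names $\tau_j(p)$ of the pixels marked by this search. Hence the search succeeds exactly when its component fits $v_i$. Every fitting component meets the leftmost column of $m_i$, so none is missed.

That column has fewer than $2n$ pixels. Testing one of them, initializing the $S_j$ and making the final comparison take $O(n)$ time. Over all searches for $v_i$, each ordered pair of adjacent pixels of $m_i$ is considered at most once, and there are $O(n^2)$ such pairs. A fixed index $j$ belongs to $L(p,q)$ for only $O(n)$ of them, namely those that straddle one of the four side lines of $m_j$. So reading the lists also takes $O(n^2)$ time in total. □

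Theorems 1 and 2 and Lemma 4 together give the main result.

**Theorem 3** (Zhang, Liu, Li and Ying). *The consistency of a complete network of basic CDC constraints on $n$ variables, over bounded connected regions, can be decided in $O(n^3)$ time. A consistent network has a maximal canonical solution, which can be computed within the same bound.*

### 4.2 Beyond Basic Constraints

A general CDC constraint requires $\mathsf{dir}(v_i,v_j)$ to belong to a given set of basic relations. The hardness proof in [14] appeals to the classification of the tractable subclasses of the Interval Algebra [7]. We need only the NP-completeness of graph 3-colourability [4].

**Theorem 4.** *Consistency of general CDC networks is NP-complete.*

*Proof.* For membership in NP, guess a basic relation from each constraint and apply Theorem 3.

Given a graph, take a variable $u$ for each vertex and one further variable $w$. Impose the following constraints, and permit every basic relation on all other ordered pairs:

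- $\mathsf{dir}(u,w)=\{O\}$ for each vertex $u$;
- $\mathsf{dir}(w,u)$ is disjoint from at least one of West, East and North, for each vertex $u$;
- $\mathsf{dir}(u,u')$ is one of $\{NW\},\{NE\},\{SW\},\{SE\}$, for each edge $uu'$.

Consider a solution. By (2), the first constraint gives $\mathcal M(u)\subseteq\mathcal M(w)$. The second then forces $u$ and $w$ to agree in at least one of $x^-,x^+,y^+$. Colour $u$ with one such coordinate. By the third constraint and (2), the projections of adjacent vertices have disjoint interiors on both axes. Adjacent vertices therefore differ in all three coordinates, and receive different colours.

Conversely, given a 3-colouring, put $w=[0,3]^2$ and assign $p_{00}$, $p_{21}$ and $p_{12}$ to the three colour classes. These pixels touch the left, right and top sides of $w$, respectively, and lie in distinct rows and distinct columns. By (3), all constraints hold. □

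## 5 Consistency Checking for Two Variants

### 5.1 Possibly Disconnected Regions

In this variant, solutions need not be connected, and every nonempty set of tile names is a basic relation. Lemmas 1 and 2 apply as proved.

**Theorem 5.** *A complete basic network is consistent over possibly disconnected regions if and only if it is proper and each $b_i$ fits $v_i$. In that case $\{b_i\}$ is its maximal canonical solution. The test and the construction take $O(n^3)$ time.*

*Proof.* If each $b_i$ fits $v_i$, then $\{b_i\}$ satisfies $\mathcal N$, and it is canonical by Lemma 1. Conversely, if $\{a_i\}$ satisfies $\mathcal N$, then $\mathcal N$ is proper and $a_i^*$ fits $v_i$. Hence $a_i^*\subseteq b_i$, and $b_i$ fits too. For canonical $\{a_i\}$ we have $a_i=a_i^*\subseteq b_i$, which proves maximality.

To compute $b_i$ and the sets $\tau_j(b_i)$, scan each row of $m_i$ from left to right. Maintain the $n$ names $\tau_j(p)$ and the number of indices $j$ with $\tau_j(p)\notin\delta_{ij}$. By (8), a row needs $O(n)$ time for initialization and at most $2n$ updates. The current pixel is allowed exactly when the number is zero.

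At the first allowed pixel of the row, record all $n$ names. At each later one, record the current names for just those indices updated since the previous allowed pixel. A row thus costs $O(n)$ time, and there are $O(n^2)$ rows over all $i$. □

### 5.2 Simple Regions

A connected region is *simple* if it is homeomorphic to a closed disk. We obtain such regions by the standard device of thickening a spanning tree. This avoids the analysis of holes and contact points in [14].

**Theorem 6.** *Every consistent complete basic CDC network has a solution in simple regions. Consequently, consistency of such networks over simple regions can be decided in $O(n^3)$ time.*

*Proof.* Let $\{c_i\}$ be the solution of Theorem 1. Divide each pixel into nine equal squares, and call the middle one its *core*. The *bridge* of two adjacent pixels is the rectangle between their cores. Choose a spanning tree of the adjacency graph of $c_i$. Let $d_i$ be the union of the cores of the pixels of $c_i$ and the bridges of the tree edges.

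Grow the tree one leaf at a time. Each step attaches a rectangle, made of a bridge and a core, that meets the previous union in exactly one of its own sides. By induction, $d_i$ is a simple polygon.

The rectangle $\mathcal M(d_j)$ is $m_j$ with each side moved inward by $1/3$. So the core of any pixel $p$ lies in tile $\tau_j(p)$ of $\mathcal M(d_j)$. Now consider a horizontal bridge, with $x$-range $[k-\frac13,k+\frac13]$ for an integer $k$. No side line of $\mathcal M(d_j)$ passes through its interior. Only the right side line can separate it from its left core, and only the left side line can separate it from its right core. These cannot both happen, as the left side lies to the left of the right side. The bridge therefore lies in the same tile as one of its cores, and the same holds for vertical bridges.

It follows, as for (3), that $\mathsf{dir}(d_i,d_j)=\tau_j(c_i)=\delta_{ij}$. Since simple regions are connected, the two notions of consistency coincide, and Theorem 3 applies. □

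## 6 Conclusion

We have reproved the theorem of Zhang, Liu, Li and Ying, with the same time bound and the same maximal canonical solution. The constraints of a complete basic network determine the bounding rectangles. Formula (6) shows that nothing is lost by working with pixels inside them, and a graph search then settles each variable separately. The proof of Theorem 3 uses no result about other qualitative calculi.
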